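\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restatemain}{Theorem \ref{thm:main}}
\newtheorem*{restateopt}{Theorem \ref{thm:opt}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\vec{1}}

\title{Incentive Compatible Active Learning by Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning an agent's belief over $n$ states from
adaptively chosen pairwise comparisons, when the agent is paid his last choice
and may answer strategically. Echenique and Prasad proved that
$O(n^{3/2}\log n\max(\log\frac n\varepsilon,\log\frac1\tau))$ comparisons
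suffice, with high probability, to reach total variation error $\varepsilon$
while holding the gain from manipulation to $\tau$.

We give a short proof that uses no learning theory. The analyst bisects a box
and rewards its center by the quadratic scoring rule. The boxes that the agent
can reach form a grid, and the best box for him is the one that contains his
belief. The algorithm is deterministic, asks $n\lceil\log_2(n/\varepsilon)\rceil$
questions, and makes every lie strictly unprofitable. A small modification
attains the optimal order $n\log(1/\varepsilon)$.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main theorem of Echenique and Prasad
\cite{EP20} on incentive compatible active learning. In their setting an
experimenter, Alice, wants to know what probabilities a subject, Bob, attaches
to some uncertain events. She shows him pairs of bets, selects each pair in the
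light of his earlier answers, and gives him the last bet that he picks. Bob
knows the procedure, and will lie if lying leads to a better final pair.

Suppose, for instance, that Bob thinks it will rain with probability $1/5$.
Alice offers him either a ticket that pays one dollar if it rains, or $50$ cents
for sure. She then asks once more, with $25$ cents if he took the money and $75$
cents if he took the ticket. If Bob is honest, he ends up with $25$ cents. If he
first pretends to like the ticket, he ends up with $75$. So binary search, in
this form, can be manipulated.

Having observed this problem, \cite{EP20} replace binary search by a randomized
algorithm, which cuts the set of surviving hypotheses with random hyperplanes and
pays according to the spherical scoring rule. Their analysis rests on a bound on
the VC dimension \cite{BE18}, a bound on the disagreement coefficient
\cite{Han07}, and the convergence theory of disagreement based learning
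\cite{Das11}. It then converts angular error into total variation distance and
into lost payoff. We know of no other published proof of their theorem. Our
observation is that Alice can keep binary search, provided that she changes the
prizes.

The ingredients are classical. The quadratic scoring rule is due to Brier
\cite{Bri50}, and the fact that it ranks reports by Euclidean distance is its
\emph{effectiveness} in the sense of Friedman \cite{Fri83}. Using an effective
rule to phrase the comparisons is an idea of \cite{EP20}, who also describe the
manipulable state-by-state binary search, and who credit Krajbich with the idea
of a final choice made on the subject's behalf. Our Lemma~\ref{lem:grid} is an
easy instance of the link between truthful multiple-choice questions and power
diagrams \cite{LS09,FK12}; see \cite{MF17} for forecasts reported as intervals.
What we add is the way these pieces are put together.

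In related work, the bisection auction \cite{GHMV07} is a truthful binary search
over bidders' values, and the Prince system \cite{JBB21} protects adaptive
experiments from manipulation by selecting the paid decision in advance. Active
learning of linear utilities from comparisons, without strategic behavior, is
studied in \cite{GJV24}.

\subsubsection*{Summary of results}

Throughout, there are $n\ge2$ states and $0<\varepsilon<1$. The main theorem of
\cite{EP20} (Theorem 1.2 of the arXiv version) asserts the existence of an
algorithm that, after
\begin{equation}\label{eq:EP}
O\left(n^{3/2}\log n\,\max\left(\log\frac n\varepsilon,\log\frac1\tau\right)\right)
\end{equation}
rounds and with high probability, learns a truthful agent's belief to total
variation distance $\varepsilon$ and lets no strategy gain more than $\tau$ over
truthfulness. We prove a stronger statement, in the same model, using a
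different algorithm.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with the following properties. However many
rounds it is run for, the agent maximizes his payoff if and only if all his
answers are truthful. After $n\lceil\log_2(n/\varepsilon)\rceil$ rounds, it
learns a truthful agent's belief to within total variation distance
$\varepsilon$.
\end{theorem}

This number of rounds is within \eqref{eq:EP}, while the gain from manipulation
and the probability of failure are both zero. Hence the theorem of \cite{EP20}
follows, for every $\tau$ and every confidence level. So does their supplementary
result that the belief of a best-responding agent is learned accurately, because
here such an agent is truthful. The entire proof is in Section~\ref{sec:main},
and it invokes no outside result.

Our second result is a refinement, and is not needed for the first.

\begin{theorem}\label{thm:opt}
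A deterministic algorithm under which truthfulness is exactly optimal can learn
the belief in $n\lceil\log_2(2/\varepsilon)\rceil$ rounds. For
$\varepsilon\le1/16$ this is best possible up to a constant factor, even among
randomized algorithms that ignore incentives.
\end{theorem}

\section{Example: A single event}

Let us repair the rain experiment. For $b\in[0,1]$, let ``contract $b$'' pay
$1-(1-b)^2$ if it rains and $1-b^2$ otherwise. If Bob's probability of rain is
$p$, he values this contract at
\[
1-p+p^2-(p-b)^2,
\]
so he wants $b$ to be as close to $p$ as possible.

Alice first offers contracts $1/4$ and $3/4$. If Bob takes the former, she offers
$1/8$ and $3/8$; otherwise she offers $5/8$ and $7/8$. These questions compare
$p$ with $1/2$, and then with $1/4$ or $3/4$, just as before. But now the most
that Bob can hope for is whichever of $1/8,3/8,5/8,7/8$ is nearest to $p$, and
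honest answers take him there. The general proof applies this reasoning to each
of the $n$ coordinates.

\section{Belief Elicitation}

\subsection{The model}

We use the model of \cite{EP20}. The agent has a belief $\alpha$ in the simplex
$\Delta_n=\{\alpha\in\RR^n_{\ge0}:\sum_i\alpha_i=1\}$. An outcome is a vector
$x\in\RR^n$ that pays $x_i$ in state $i$, and it is worth $\alpha\cdot x$ to him.
In each of $T$ rounds the analyst presents two outcomes, which may depend on the
earlier answers, and the agent picks one. She then outputs a hypothesis
$\beta\in\Delta_n$, whose error is
$\|\alpha-\beta\|_{TV}=\frac12\sum_i|\alpha_i-\beta_i|$. The agent's
\emph{payoff} is $\alpha\cdot x$, where $x$ is the outcome he picked in round $T$.

Picking $x$ over $y$ is \emph{truthful} if $\alpha\cdot x\ge\alpha\cdot y$. A
\emph{strategy} is any rule for answering, possibly randomized and dependent on
the history. (In \cite{EP20} a truthful agent breaks ties in a fixed way, and
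strategies must be consistent with some belief. We need neither restriction.)

\begin{definition}
An \emph{$(\varepsilon,\delta)$-learning algorithm} is one that, for every
$\alpha$, has error at most $\varepsilon$ with probability at least $1-\delta$
when the answers are truthful.
\end{definition}

\begin{definition}
An algorithm is \emph{$(\tau,\nu)$-incentive compatible from round $T_0$} if, for
every $T\ge T_0$, every $\alpha$ and every strategy, the following event has
probability at most $\nu$: the payoff from the strategy exceeds the payoff in an
independent truthful run by more than $\tau$.
\end{definition}

The \emph{IC learning complexity} of an algorithm with both properties is the
larger of $T_0$ and the number of rounds that it needs for learning.

\subsection{An incentive compatible binary search}\label{sec:main}

Write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. To
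each $b\in\RR^n$, whether or not it is a probability vector, the quadratic
scoring rule assigns the outcome
\[
Q(b)=2b-\|b\|^2\,\one .
\]
Since $\alpha\cdot\one=1$, this outcome is worth
\begin{equation}\label{eq:Q}
\alpha\cdot Q(b)=2\alpha\cdot b-\|b\|^2=\|\alpha\|^2-\sum_{i=1}^n(\alpha_i-b_i)^2 .
\end{equation}
A \emph{box} is a product $B=I_1\times\dots\times I_n$ of closed intervals, and
$Q(B)$ denotes $Q$ of its center. The \emph{grid} with side lengths
$\ell_1,\dots,\ell_n>0$ is the family of boxes
$\prod_i[k_i\ell_i,(k_i+1)\ell_i]$ with $k\in\ZZ^n$.

\begin{lemma}\label{lem:grid}
A box $B$ of a grid maximizes $\alpha\cdot Q(B)$ over that grid if and only if
$\alpha\in B$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, $B$ is a maximizer exactly when, for each $i$, its index $k_i$
minimizes $|\alpha_i-(k_i+\frac12)\ell_i|$ over the integers. The points
$(k_i+\frac12)\ell_i$ are spaced $\ell_i$ apart, so this happens exactly when the
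distance is at most $\ell_i/2$, that is, when
$\alpha_i\in[k_i\ell_i,(k_i+1)\ell_i]$.
\end{proof}

Our algorithm, which we call $\mathcal A$, is the following.

\begin{enumerate}
\item Set $B\leftarrow[0,1]^n$.
\item For $t=1$ to $T$:
  \begin{enumerate}
  \item Cut $B$ into two equal closed halves $B^-,B^+$ by bisecting $I_i$, where
        $i\equiv t\pmod n$.
  \item Offer $Q(B^-)$ and $Q(B^+)$, and replace $B$ by the half whose outcome
        is picked.
  \end{enumerate}
\item Output any $\beta\in B\cap\Delta_n$, or any $\beta\in\Delta_n$ if this set
      is empty.
\item Give the agent his last pick, which is $Q(B)$.
\end{enumerate}

\begin{restatemain}
For every $\alpha\in\Delta_n$ and $T\ge1$, a sequence of answers to $\mathcal A$
maximizes the payoff if and only if every answer is truthful. If the answers are
truthful and $T\ge n\lceil\log_2(n/\varepsilon)\rceil$, then
$\|\alpha-\beta\|_{TV}\le\varepsilon$. In particular, $\mathcal A$ has IC
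learning complexity at most $n\lceil\log_2(n/\varepsilon)\rceil$, with
$\delta=\tau=\nu=0$.
\end{restatemain}

\begin{proof}
Consider a round that begins with $\alpha\in B$. The halves $B^-,B^+$ belong to a
common grid, and at least one of them contains $\alpha$. By
Lemma~\ref{lem:grid}, the answer is truthful exactly when the chosen half
contains $\alpha$. The first box contains $\alpha$ and the boxes are nested, so
\[
\text{all answers are truthful}\iff\text{the final box contains }\alpha .
\]

The number $m_i$ of times that $I_i$ is bisected depends only on $T$ and $i$.
Whatever the agent answers, the final box therefore belongs to one and the same
grid, with side lengths $2^{-m_1},\dots,2^{-m_n}$. By Lemma~\ref{lem:grid} again,
truthful answers earn the largest value of $\alpha\cdot Q$ on this grid, and any
other answers earn strictly less. This compares individual sequences of answers,
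so it also covers randomized strategies.

Finally, if $T\ge n\lceil\log_2(n/\varepsilon)\rceil$, every side of the final
box has length at most $\varepsilon/n$. After truthful answers this box contains
both $\alpha$ and $\beta$, so
$\|\alpha-\beta\|_{TV}\le\frac12\cdot n\cdot\varepsilon/n\le\varepsilon$.
\end{proof}

We add two comments. First, if $b$ is the center of $B$ and $e_i$ is the $i$th
unit vector, then
\[
Q(B^+)-Q(B^-)=|I_i|\,(e_i-b_i\one).
\]
So $\mathcal A$ asks the questions of the naive search, a bet on state $i$
against the sure amount $b_i$, except that the stakes are scaled and a common
vector is added to both options. These changes do not affect what a question
reveals, but they remove the profit from steering later questions.

Second, the scale of the payments plays no role. In state $j$ the outcome $Q(b)$
pays $1-\|b-e_j\|^2$, which lies in $[1-n,1]$ for $b\in[0,1]^n$. Using
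$(Q+(n-1)\one)/n$ instead of $Q$ preserves every comparison, and hence the
theorem, and puts all payments in $[0,1]$, as they are in \cite{EP20}.

\subsection{The optimal number of questions}

The $\log n$ in Theorem~\ref{thm:main} is spent on shrinking the sides of the box
to $1/n$. Because the coordinates of $\alpha$ sum to one, a sequential search can
do this in $2n$ rounds. Let $\mathcal A'$ be the following algorithm.

\begin{enumerate}
\item Set $B\leftarrow[0,1/n]^n$ and $i\leftarrow1$.
\item For $2n$ rounds, offer $Q(B+e_i/n)$ and $Q(B)$.
  \begin{enumerate}
  \item If the first is picked (a \emph{move}), set $B\leftarrow B+e_i/n$.
  \item If the second is picked (a \emph{stay}), advance $i$ by one, modulo $n$.
  \end{enumerate}
\item Starting from the current $B$, bisect as in $\mathcal A$ for the remaining
      $T-2n$ rounds. Output and pay as in $\mathcal A$.
\end{enumerate}

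\begin{restateopt}
Truthful answers to $\mathcal A'$ maximize the payoff for every $T\ge2n$. If
$T\ge n\lceil\log_2(2/\varepsilon)\rceil$, every payoff-maximizing sequence of
answers gives $\|\alpha-\beta\|_{TV}\le\varepsilon$. Conversely, for $\delta<1$,
any $(\varepsilon,\delta)$-learning algorithm that asks at most $q$ questions
satisfies
\[
q\ge(n-1)\log_2\frac1{4\varepsilon}+\log_2(1-\delta).
\]
For $\varepsilon\le1/16$ and $\delta\le1/2$, this gives
$q\ge\frac n8\log_2\frac1\varepsilon$.
\end{restateopt}

\begin{proof}
By \eqref{eq:Q}, a move is truthful exactly when $\alpha_i\ge\max I_i$, and a
stay is truthful exactly when $\alpha_i\le\max I_i$. Suppose that the answers are
truthful. Then $\min I_j\le\alpha_j$ for all $j$ throughout step 2. Each move
adds $1/n$ to $\sum_j\min I_j$, which starts at $0$ and never exceeds
$\sum_j\alpha_j=1$. Thus there are at most $n$ moves and at least $n$ stays, and
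so a stay occurs at every coordinate. After a stay at $j$ we have
$\alpha_j\le\max I_j$, and later moves preserve this. Hence $\alpha\in B$ at the
end of step 2. As in the previous proof, truthful answers keep $\alpha\in B$
during the bisections.

For arbitrary answers, step 2 ends in a box of the grid with all sides $1/n$. The
final box therefore lies in a grid that depends only on $T$. By
Lemma~\ref{lem:grid}, truthful answers maximize the payoff, and every maximizing
sequence ends in a box that contains $\alpha$. Let
$m=\lceil\log_2(2/\varepsilon)\rceil\ge2$. If $T\ge nm$, the sides of that box
are at most $2^{-(m-2)}/n\le2\varepsilon/n$, so
$\|\alpha-\beta\|_{TV}\le\varepsilon$.

The lower bound is the usual counting argument for binary queries (compare
\cite{KMT93}). Identify a belief with its first $d=n-1$ coordinates. Then
$\Delta_n$ has volume $1/d!$. The beliefs within total variation distance
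$\varepsilon$ of a given $\beta$ lie in an $L^1$ ball of radius $2\varepsilon$,
which has volume $(4\varepsilon)^d/d!$. Once its random choices are fixed, the
algorithm has at most $2^q$ possible outputs, so it succeeds on a uniformly
random $\alpha$ with probability at most $2^q(4\varepsilon)^d$. Averaging over
the random choices gives $1-\delta\le2^q(4\varepsilon)^d$, which is the displayed
bound. If $L=\log_2(1/\varepsilon)\ge4$ and $\delta\le1/2$, then
$q\ge(n-1)(L-2)-1\ge(n-1)(L-3)\ge nL/8$.
\end{proof}

\section{Concluding remarks}

We have derived the belief elicitation theorem of \cite{EP20} from two facts: the
quadratic score separates across states, and a fixed schedule of bisections
confines the agent to a fixed grid. Theorem~\ref{thm:opt} shows, moreover, that
exact incentive compatibility costs at most a constant factor in the number of
questions.

Like \cite{EP20}, we have assumed a risk neutral agent who makes no mistakes. The
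incentives in $\mathcal A$ are strict, but they weaken as the grid becomes finer:
by \eqref{eq:Q}, ending one box away from the truth in coordinate $i$ costs at
most $2\ell_i^2$. It would be useful to know how much of the argument survives
when answers are noisy, and which other models of preference admit a payment rule
that separates in the same way.

\begin{thebibliography}{GHMV07}

\bibitem[BE18]{BE18}
P.~Basu and F.~Echenique.
Learnability and models of decision making under uncertainty.
In \emph{ACM Conference on Economics and Computation}, 2018.

\bibitem[Bri50]{Bri50}
G.~W. Brier.
Verification of forecasts expressed in terms of probability.
\emph{Monthly Weather Review}, 78(1):1--3, 1950.

\bibitem[Das11]{Das11}
S.~Dasgupta.
Two faces of active learning.
\emph{Theoretical Computer Science}, 412(19):1767--1781, 2011.

\bibitem[EP20]{EP20}
F.~Echenique and S.~Prasad.
Incentive compatible active learning.
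In \emph{Innovations in Theoretical Computer Science}, 2020.
arXiv:1911.05171.

\bibitem[FK12]{FK12}
R.~M. Frongillo and I.~A. Kash.
General truthfulness characterizations via convex analysis.
arXiv:1211.3043, 2012.

\bibitem[Fri83]{Fri83}
D.~Friedman.
Effective scoring rules for probabilistic forecasts.
\emph{Management Science}, 29(4):447--454, 1983.

\bibitem[GHMV07]{GHMV07}
E.~Grigorieva, P.~J.-J. Herings, R.~M\"uller, and D.~Vermeulen.
The private value single item bisection auction.
\emph{Economic Theory}, 30(1):107--118, 2007.

\bibitem[GJV24]{GJV24}
L.~Ge, B.~Juba, and Y.~Vorobeychik.
Learning linear utility functions from pairwise comparison queries.
arXiv:2405.02612, 2024.

\bibitem[Han07]{Han07}
S.~Hanneke.
A bound on the label complexity of agnostic active learning.
In \emph{International Conference on Machine Learning}, 2007.

\bibitem[JBB+21]{JBB21}
C.~Johnson, A.~Baillon, H.~Bleichrodt, Z.~Li, D.~van Dolder, and P.~P. Wakker.
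Prince: An improved method for measuring incentivized preferences.
\emph{Journal of Risk and Uncertainty}, 62, 2021.

\bibitem[KMT93]{KMT93}
S.~R. Kulkarni, S.~K. Mitter, and J.~N. Tsitsiklis.
Active learning using arbitrary binary valued queries.
\emph{Machine Learning}, 11:23--35, 1993.

\bibitem[LS09]{LS09}
N.~Lambert and Y.~Shoham.
Eliciting truthful answers to multiple-choice questions.
In \emph{ACM Conference on Electronic Commerce}, 2009.

\bibitem[MF17]{MF17}
K.~Mitchell and C.~A.~T. Ferro.
Proper scoring rules for interval probabilistic forecasts.
\emph{Quarterly Journal of the Royal Meteorological Society}, 143, 2017.

\end{thebibliography}

\end{document}
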